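# Sharp Limits on Geodesically Convex Formulations of the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alimisis and Vandereycken showed that the block Rayleigh quotient is geodesically convex on the Grassmann manifold within a radius of order $\sqrt\delta$ of its minimizer, where $\delta$ is the eigengap. We ask how much any other objective function can gain, with the standard metric fixed. For a normalized spectrum and $n\ge k+m+1$, no function of the moments $X^TAX,\dots,X^TA^mX$ that is uniquely minimized at the leading $k$-dimensional eigenspace can be geodesically convex, for all such matrices, beyond the radius $r$ given by
$$\sin r=\tanh\big(m\operatorname{artanh}\sqrt\delta\big).$$
No smoothness is assumed. A shifted log-determinant of a Chebyshev filter attains this radius exactly when $k=1$, and for every $k$ when the right-hand side is at most $1/4$. For $k=1$ or $\sin r\le 1/4$, and in large enough dimension, we also find the exact number of block matrix–vector products that a deterministic algorithm needs to evaluate an orthogonally invariant objective of convexity radius $r$.

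**Keywords:** Block Rayleigh quotient, Grassmann manifold, Geodesic convexity, Lower bounds, Chebyshev polynomials

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. The goal is to compute $\mathcal V_\alpha=\operatorname{span}(v_1,\dots,v_k)$, whose orthogonal complement we call $\mathcal V_\beta$. If $\lambda_k>\lambda_{k+1}$, a shift and a scaling place $A$ in the class
$$\mathcal A_\delta=\{A:\ \lambda_k\ge1,\quad 1-\delta\ge\lambda_{k+1},\quad \lambda_n\ge0\}$$
for some $\delta\in(0,1)$. No upper bound on $\lambda_1$ is imposed.

The subspace $\mathcal V_\alpha$ minimizes $f(\mathcal X)=-\operatorname{Tr}(X^TAX)$ on the Grassmann manifold $\operatorname{Gr}(n,k)$, where $X$ is an orthonormal basis of $\mathcal X$. Let $\theta_k$ be the largest principal angle between $\mathcal X$ and $\mathcal V_\alpha$. Alimisis and Vandereycken [3] proved that $f$ is weakly-quasi-convex whenever $\theta_k<\pi/2$. For $k\le n/2$, they also proved that it is geodesically convex in the much smaller region
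$$\sin^2\theta_k\le\frac{\lambda_k-\lambda_{k+1}}{\lambda_1+\lambda_k}.\tag{1}$$

This leaves open whether the small region is a defect of $f$ or of the eigenvalue problem itself. The squared distance to $\mathcal V_\alpha$ is convex on a ball of constant radius, but it is expensive to evaluate. The meaningful question is how much convexity can be obtained at a given cost.

We measure cost first by the number $m$ of moments $X^TA^jX$ on which the objective depends. The answer is governed by
$$\rho_m=\tanh\big(m\operatorname{artanh}\sqrt\delta\big).$$
For $n\ge k+m+1$, we construct a matrix in $\mathcal A_\delta$ with the following property. Every function of $m$ moments that is convex on a ball around $\mathcal V_\alpha$ of radius $r>\arcsin\rho_m$ is constant along a whole diameter of that ball (Theorem 7). Such a function cannot identify $\mathcal V_\alpha$.

Conversely, an explicit objective attains the radius $\arcsin\rho_m$ if $k=1$ or $\rho_m\le1/4$. For all $k$, $m$ and $\delta$, an objective of the same form is convex in the region
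$$\theta_k<\pi/4,\qquad \sin\theta_k(\sin\theta_k+\cos\theta_k)\le\rho_m .\tag{2}$$
For $m=1$ this objective is $-\log\det\big(X^TAX-(1-\sqrt\delta)I\big)$. With $\lambda_k=1$ and $\lambda_{k+1}=1-\delta$, its region (2) strictly contains (1) and does not shrink as $\lambda_1$ grows. For $m=1$ and $k\ge2$, the bound (2) on $\theta_k$ is the best possible on $\mathcal A_\delta$. These results are collected in Theorem 8.

Finally, we measure cost by the number of products of $A$ with arbitrary, adaptively chosen $n\times k$ blocks. For orthogonally invariant objectives, deterministic algorithms and large enough $n$, convexity radius $r$ costs exactly
$$\left\lceil\frac{\operatorname{artanh}(\sin r)}{2\operatorname{artanh}\sqrt\delta}\right\rceil$$
products per function value, provided $k=1$ or $\sin r\le1/4$ (Theorem 9). So on a ball of fixed radius, weak-quasi-convexity is available with one product, while convexity needs order $1/\sqrt\delta$.

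## 2 Related work

The closest result is (1). Huang and Pan [9] had earlier obtained a gap-dependent region on the sphere. Ahn and Suarez [1] stated a gap-independent region for an equivalent cost function, and [3] gave a counterexample. For $k=1$, Shamir [14] asked about hidden convexity of the Rayleigh quotient and found it in a gap-dependent set. Shao, Chen and Bai [15] obtained local convexity by passing to a tangent plane. Each of these works analyzes a particular function. We know of no earlier bound that applies to all objectives of a given cost.

Much subsequent work uses weaker properties on larger regions. Weak-quasi-convexity underlies the analyses of preconditioning in [2] and of acceleration in [4]. El Hanchi, Erdogdu and Maddison [7] prove generalized self-concordance along geodesics from the minimizer, and Wang, Hu and Wai [17] use an angle-dependent gradient dominance. Our lower bounds show that, on a gap-independent ball, no cheap change of objective can upgrade such properties to convexity. Changing the metric, as in Boumal, Criscitiello and Rebjock [5], is a different route that our results do not cover.

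Several of our tools are classical. Chebyshev filters are standard in eigensolvers [13], and a log-determinant criterion for principal subspaces appears in Miao and Hua [10]. Placing spectral weights at the extremal points of a minimax polynomial is a known way to obtain worst cases for Krylov methods [8]. Our reduction from arbitrary queries to Krylov information uses Nemirovsky's rotation argument [11]. Query lower bounds for computing eigenvectors are proved in [16]. Those concern the total cost of a solver, whereas Theorem 9 concerns a single function value.

## 3 Geometry of the Grassmann manifold and objectives of finite degree

The geometric facts below can be found in [3, 6]. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

**Principal angles.** Let $\theta_1\le\dots\le\theta_k$ be the principal angles between $\mathcal X$ and $\mathcal V_\alpha$, so that $\operatorname{dist}^2(\mathcal X,\mathcal V_\alpha)=\sum_i\theta_i^2$. The largest angle between $\mathcal X^\perp$ and $\mathcal V_\beta$ is also $\theta_k$. For $0<r<\pi/2$, put
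$$\mathcal B(r)=\{\mathcal X:\operatorname{dist}(\mathcal X,\mathcal V_\alpha)<r\}\ \subseteq\ \mathcal N(r)=\{\mathcal X:\theta_k<r\}.$$

**Geodesics.** Let $[X\ X_\perp]$ be orthogonal. The geodesic with initial velocity $X_\perp M$ has an orthonormal basis
$$X(t)=X+tX_\perp M-\tfrac12t^2XM^TM+O(t^3).\tag{3}$$
Rotating the columns of $X$ at constant speeds towards mutually orthogonal unit vectors of $\mathcal X^\perp$ produces a geodesic. We call a function *convex* on an open set if it is finite there and convex along every geodesic segment contained in the set. For smooth functions, this means that the Riemannian Hessian is positive semidefinite.

**Objectives.** An *objective* is any map $F:\mathcal A_\delta\times\operatorname{Gr}(n,k)\to\mathbb R\cup\{+\infty\}$. It is a *convex formulation* on $\mathcal B(r)$ if, for every $A\in\mathcal A_\delta$, the function $F(A,\cdot)$ is convex on $\mathcal B(r)$ and has $\mathcal V_\alpha$ as its only minimizer there. The same definition applies to $\mathcal N(r)$.

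An objective has *degree* $m\ge1$ if $F(A,\mathcal X)=F(A,\mathcal Y)$ whenever the two subspaces have orthonormal bases with
$$X^TA^jX=Y^TA^jY,\qquad j=1,\dots,m.\tag{4}$$
Every function of the Ritz values has degree one. Every function of the Ritz values and the residual norm has degree two. The definition allows arbitrary additional dependence on the spectrum of $A$.

Let $r_2(m)$ be the supremum of all $r$ for which a convex formulation of degree $m$ exists on $\mathcal B(r)$. Define $r_\infty(m)$ in the same way with $\mathcal N(r)$. Clearly $r_\infty(m)\le r_2(m)$.

**Chebyshev filter.** With $T_m$ the Chebyshev polynomial of the first kind, define
$$p_m(\lambda)=\frac{1-\rho_m^2}{2}\left(1+T_m\Big(\frac{2\lambda}{1-\delta}-1\Big)\right).$$
If $\tanh\chi=\sqrt\delta$, then $(1+\delta)/(1-\delta)=\cosh2\chi$, and so $p_m(1)=(1-\rho_m^2)\cosh^2(m\chi)=1$. Therefore
$$p_m\ge1\ \text{ on }[1,\infty),\qquad 0\le p_m\le1-\rho_m^2\ \text{ on }[0,1-\delta].\tag{5}$$

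## 4 Convexity of a shifted log-determinant

Throughout this section, $A\in\mathcal A_\delta$, $0<\rho\le\rho_m$ and $0\le\sigma<1$. Set
$$B=p_m(A)-\sigma I,\qquad \tau=1-\sigma,\qquad b=\tau-\rho^2.$$
By (5), we have $B\succeq\tau I$ on $\mathcal V_\alpha$ and $-\sigma I\preceq B\preceq bI$ on $\mathcal V_\beta$. With $H=X^TBX$, our objective is
$$F_\sigma(A,\mathcal X)=-\log\det H\quad\text{if }H\succ0,$$
and $+\infty$ otherwise. It has degree $m$.

If $H\succ0$, Cauchy interlacing bounds $\det H$ by the product of the $k$ largest eigenvalues of $B$. Equality forces $\operatorname{Tr}H$ to be maximal, and hence $\mathcal X=\mathcal V_\alpha$. So $\mathcal V_\alpha$ is the only minimizer of $F_\sigma$, and it remains to study the Hessian.

### 4.1 The Hessian

**Lemma 1 (Hessian).** *Suppose $H\succ0$, and let $W=X_\perp^TBXH^{-1}$ and $S=X_\perp^TBX_\perp-WHW^T$. Then*
$$\tfrac12\operatorname{Hess}F_\sigma[X_\perp M,X_\perp M]=\|M\|^2-\operatorname{Tr}(H^{-1}M^TSM)+\operatorname{Tr}\big((W^TM)^2\big).$$

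*Proof.* By (3), $X(t)^TBX(t)=H+tH_1+t^2H_2+O(t^3)$, where
$$H_1=M^TWH+HW^TM,\qquad H_2=M^T(S+WHW^T)M-\tfrac12(M^TMH+HM^TM).$$
The coefficient of $t^2$ in $-\log\det$ is $\frac12\operatorname{Tr}((H^{-1}H_1)^2)-\operatorname{Tr}(H^{-1}H_2)$. Its first term equals $\operatorname{Tr}((W^TM)^2)+\operatorname{Tr}(H^{-1}M^TWHW^TM)$. Substituting $H_2$ gives the formula. ∎

For $\xi\in\mathbb R^{n-k}$, the vector $\eta=X_\perp\xi-XW^T\xi$ satisfies
$$X^TB\eta=0,\qquad \eta^TB\eta=\xi^TS\xi.\tag{6}$$
This lets us reduce the Hessian inequality to a statement about single vectors. Write $J(\eta)=\|X_\perp^T\eta\|^2-\|X^T\eta\|^2$.

**Lemma 2 (Convexity criterion).** *Suppose $H\succeq hI$ with $h>0$. If*
$$J(\eta)\ge0\quad\text{and}\quad hJ(\eta)\ge\eta^TB\eta\qquad\text{whenever }X^TB\eta=0,$$
*then $\operatorname{Hess}F_\sigma\succeq0$ at $\mathcal X$.*

*Proof.* Choose $X$ so that $H=\operatorname{diag}(h_1,\dots,h_k)$. Let $\eta_i$ be the vector in (6) associated with the $i$th column of $M$. Since $\operatorname{Tr}((W^TM)^2)\ge-\|W^TM\|^2$, the expression in Lemma 1 is at least
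$$\sum_i\Big(J(\eta_i)-\frac{\eta_i^TB\eta_i}{h_i}\Big)\ge\sum_i\Big(1-\frac h{h_i}\Big)J(\eta_i)\ge0.\qquad∎$$

We verify the criterion in coordinates given by the CS decomposition. There are orthonormal bases $(u_i)$ of $\mathcal V_\alpha$ and $(w_i)$ of $\mathcal V_\beta$, and angles $\psi_i\in[0,\theta_k]$, such that $\mathcal X$ is spanned by $\cos\psi_i\,u_i+\sin\psi_i\,w_i$ for $i\le k$. We let $i$ run up to $\max(k,n-k)$. For $i>\min(k,n-k)$ we set $\psi_i=0$ and read missing vectors and coordinates as zero. Abbreviate
$$c_i=\cos\psi_i,\qquad s_i=\sin\psi_i,\qquad t_i=\tan\psi_i,\qquad \kappa_i=\cos2\psi_i.$$

**Lemma 3.** *Let $\theta_k<\pi/4$ and $X^TB\eta=0$. Write $\eta=y-z$ with $y\in\mathcal V_\beta$ and $z\in\mathcal V_\alpha$, and put $d=(bI-B)y$.*

*(a) If $0\le b\le\sigma$ and $\sigma\tan\theta_k\le\tau\tan(\pi/4-\theta_k)$, then $J(\eta)\ge0$.*

*(b) We have $\|d\|^2\le(1-\rho^2)\,y^Td$. Moreover, for all $h>0$ and $\omega\ge1$,*
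$$
\begin{aligned}
hJ(\eta)-\eta^TB\eta\ \ge\ y^Td+\sum_i\Big[&(h\kappa_i-b)y_i^2+\big((\omega-1)\tau-h\kappa_i\big)z_i^2\\
&+t_iz_i\big((4hc_i^2-\omega b)y_i+\omega d_i\big)\Big].
\end{aligned}\tag{7}
$$

*Proof.* In coordinates, $X^TB\eta=0$ reads $(Bz)_i=t_i(By)_i$.

(a) It follows that $\tau\|z\|\le\|Bz\|\le\sigma\tan\theta_k\|y\|$. So $\eta$ makes an angle of at most $\pi/4-\theta_k$ with $y$. Since $y$ is within angle $\theta_k$ of $\mathcal X^\perp$, the vector $\eta$ is within angle $\pi/4$ of $\mathcal X^\perp$. This means $J(\eta)\ge0$.

(b) The first claim holds because $0\preceq bI-B\preceq(1-\rho^2)I$ on $\mathcal V_\beta$. Next, $z^TBz=\sum_it_iz_i(by_i-d_i)\ge\tau\|z\|^2$. Hence
$$\eta^TB\eta=b\|y\|^2-y^Td+z^TBz\le b\|y\|^2-y^Td+\omega\sum_it_iz_i(by_i-d_i)-(\omega-1)\tau\|z\|^2.$$
On the other hand,
$$J(\eta)=\sum_i\big[(c_iy_i+s_iz_i)^2-(s_iy_i-c_iz_i)^2\big]=\sum_i\big[\kappa_i(y_i^2-z_i^2)+4t_ic_i^2y_iz_i\big].$$
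Combining the last two displays gives (7). ∎

### 4.2 Regions of convexity

For a single vector, no shift is needed.

**Proposition 4 (One vector).** *If $k=1$ and $\sin\theta_1\le\rho$, then $F_0$ is finite and $\operatorname{Hess}F_0\succeq0$ at $\mathcal X$.*

*Proof.* Write $X=x$ and $B=uu^T+B_\beta$, where $u$ is a multiple of $v_1$ with $\|u\|\ge1$ and $0\preceq B_\beta\preceq(1-\rho^2)I$. Then $(u^Tx)^2\ge1-\rho^2$ and $H=(u^Tx)^2+x^TB_\beta x>0$.

By Lemma 1 and (6), half the Hessian form equals $\|\eta\|^2-\eta^TB\eta/H$, where $x^TB\eta=0$. This orthogonality and Cauchy–Schwarz give
$$(u^Tx)^2(u^T\eta)^2=(x^TB_\beta\eta)^2\le(x^TB_\beta x)(\eta^TB_\beta\eta).$$
Therefore $\eta^TB\eta\le H\,\eta^TB_\beta\eta/(u^Tx)^2\le H\|\eta\|^2$. ∎

For blocks, the shift matters. The choice in the next result is optimal in degree one, as Appendix B shows.

**Proposition 5 (Largest angle).** *Let $\varphi\in(0,\pi/4)$ solve $\sin\varphi(\sin\varphi+\cos\varphi)=\rho$, and let $\sigma=1-\rho$. If $\theta_k\le\varphi$, then $F_\sigma$ is finite and $\operatorname{Hess}F_\sigma\succeq0$ at $\mathcal X$.*

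*Proof.* Write $c=\cos\varphi$, $s=\sin\varphi$, $t=\tan\varphi$ and $\kappa=\cos2\varphi$. Then
$$\tau=\rho=s(c+s),\qquad \sigma=c(c-s),\qquad b=\rho\sigma=cs\kappa.$$
By (5), $H\succeq(c^2-\sigma)I=hI$ with $h=cs$. Also $\sigma t/\tau=(c-s)/(c+s)=\tan(\pi/4-\varphi)$. So Lemma 3(a) gives the first condition of Lemma 2.

For the second condition, take $\omega=4c^2/\kappa$ in (7). This gives
$$h\kappa_i-b=h(\kappa_i-\kappa),\qquad 4hc_i^2-\omega b=2h(\kappa_i-\kappa).$$
After replacing $y^Td$ by its lower bound $\|d\|^2/(1-\rho^2)$, the $i$th term of (7) becomes
$$h(\kappa_i-\kappa)(y_i+t_iz_i)^2+\Big[a_iz_i^2+\omega t_iz_id_i+\frac{d_i^2}{1-\rho^2}\Big],\tag{8}$$
where $a_i=(\omega-1)\tau-h\big(\kappa_i+(\kappa_i-\kappa)t_i^2\big)$.

The first term in (8) is nonnegative because $\psi_i\le\varphi$. Since $\kappa_i(1+t_i^2)=1-t_i^2\le1$ and $\kappa>0$,
$$a_i\ge(\omega-1)\tau-h=\frac{(2c^2+1)s}{c-s}-cs\ge\frac{2c^2s}{c-s}.$$
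The bracket in (8) is nonnegative if $a_i\ge(1-\rho^2)\omega^2t_i^2/4$. This holds because $t_i\le t$ and
$$\frac{(1-\rho^2)\omega^2t^2}{4}=(1+\rho)\,\frac{4cs}{(c+s)^2}\,\frac{c^2s}{c-s}\le\frac{2c^2s}{c-s}.$$
Lemma 2 completes the proof. ∎

In a ball for the intrinsic distance, at most one angle can be close to the radius. This lets us remove the factor $\sin\varphi+\cos\varphi$.

**Proposition 6 (Intrinsic distance).** *Let $k\ge2$, $\rho\le1/4$ and $\sigma=2/3$. Then $F_\sigma$ is finite and $\operatorname{Hess}F_\sigma\succeq0$ at every $\mathcal X$ with*
$$\sin^2\theta_k+\tfrac34\sin^2\theta_{k-1}\le\rho^2.\tag{9}$$
*In particular, $F_\sigma$ is convex on $\mathcal B(\arcsin\rho)$.*

*Proof.* Here $\tau=1/3$ and $b=1/3-\rho^2>0$. The number $t=\tan\theta_k$ is at most $1/\sqrt{15}$, so $2t\le(1-t)/(1+t)$. Lemma 3(a) therefore gives the first condition of Lemma 2.

Put $P=p_m(A)$. Let $x$ minimize $x^TBx$ over unit vectors of $\mathcal X$, and let $w$ be its component in $\mathcal V_\beta$. Then $\|w\|\le\sin\theta_k\le\rho$, and (5) gives $H\succeq hI$ with
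$$h=\tau-\|w\|^2+w^TPw\in[b,\tau].$$

Let $X^TB\eta=0$. If $y=0$ then $\eta=0$, so we may assume $\|y\|=1$. Take $\omega=4$ in (7). The coefficient of $z_i^2$ is at least $2/3$, and $|hc_i^2-b|\le\rho^2$. Minimizing over each $z_i$ shows that the terms containing $z$ sum to at least
$$
\begin{aligned}
-6\sum_it_i^2\big((hc_i^2-b)y_i+d_i\big)^2
&\ge-\frac{12\rho^4}{1-\rho^2}\sum_is_i^2y_i^2-\frac{12\rho^2}{1-\rho^2}\|d\|^2\\
&\ge-\tfrac1{20}\|X^Ty\|^2-\tfrac34y^Td.
\end{aligned}
$$
We also have $h\kappa_i=h-2hs_i^2$ and $2h+\frac1{20}\le\frac34$. Hence
$$hJ(\eta)-\eta^TB\eta\ge\rho^2-\|w\|^2+w^TPw+\tfrac14y^Td-\tfrac34\|X^Ty\|^2.\tag{10}$$

It remains to bound $\|X^Ty\|$. The projection of $y$ onto $\mathcal X$ lies in the span of $x$ and some unit vector $x'\in\mathcal X$ orthogonal to $x$. Let $w'$ be the component of $x'$ in $\mathcal V_\beta$. Ky Fan's maximum principle gives $\|w\|^2+\|w'\|^2\le\sin^2\theta_k+\sin^2\theta_{k-1}$. Thus
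$$\|X^Ty\|^2\le(y^Tw)^2+\sin^2\theta_k+\sin^2\theta_{k-1}-\|w\|^2.\tag{11}$$

By the definition of $d$, we have $(1-\rho^2)\,y^Tw=y^TPw+d^Tw$. Apply Cauchy–Schwarz to both terms, using $y^TPy\le1-\rho^2$ and Lemma 3(b). This yields
$$(1-\rho^2)(y^Tw)^2\le\Big(\sqrt{w^TPw}+\rho\sqrt{y^Td}\Big)^2\le(1+4\rho^2)\big(w^TPw+\tfrac14y^Td\big).$$
Since $(1+4\rho^2)/(1-\rho^2)\le4/3$, we get $\frac34(y^Tw)^2\le w^TPw+\frac14y^Td$. Inserting this and (11) into (10) gives
$$hJ(\eta)-\eta^TB\eta\ge\rho^2-\tfrac14\|w\|^2-\tfrac34\big(\sin^2\theta_k+\sin^2\theta_{k-1}\big).$$
The right-hand side is nonnegative by (9), so Lemma 2 applies.

Finally, let $r=\arcsin\rho$ and $\theta_k^2+\theta_{k-1}^2\le r^2$. We have $\sin a\ge a\cos2r$ for $0\le a\le2r$, and $\cos2r\ge7/8$. Therefore
$$\rho^2-\sin^2\theta_k=\sin(r-\theta_k)\sin(r+\theta_k)\ge\tfrac{49}{64}(r^2-\theta_k^2)\ge\tfrac34\sin^2\theta_{k-1}.$$
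So (9) holds on $\mathcal B(r)$. ∎

## 5 Lower bounds for arbitrary objectives

### 5.1 The optimal radius

The idea is to find a two-dimensional family of subspaces on which all $m$ moments are determined by one number. Beyond the radius $\arcsin\rho_m$, the level curves of that number bend the wrong way for convexity.

**Theorem 7 (Flat diameter).** *Let $n\ge k+m+1$. There are a matrix $A\in\mathcal A_\delta$ and a unit-speed geodesic $\gamma$ with $\gamma(0)=\mathcal V_\alpha$ such that the following holds. If $F$ has degree $m$, $\sin r>\rho_m$, and $F(A,\cdot)$ is convex on $\mathcal B(r)$, then $F(A,\gamma(\psi))$ is constant for $|\psi|<r$.*

*Proof.* Write $\rho=\rho_m$ and take the nodes
$$\zeta_j=\tfrac12(1-\delta)\big(1+\cos(j\pi/m)\big),\qquad j=0,\dots,m.$$
Then $p_m(\zeta_j)$ equals $1-\rho^2$ for even $j$ and $0$ for odd $j$. For every polynomial $g$ of degree at most $m$, Lagrange interpolation gives
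$$g(1)=\sum_j\ell_jg(\zeta_j),\qquad \ell_j=\prod_{i\ne j}\frac{1-\zeta_i}{\zeta_j-\zeta_i}.\tag{12}$$
The sign of $\ell_j$ is $(-1)^j$. Taking $g=p_m$ and then $g=1$ shows that
$$\sum_{j\text{ even}}\ell_j=\frac1{1-\rho^2},\qquad\sum_{j\text{ odd}}|\ell_j|=\frac{\rho^2}{1-\rho^2}.$$

Choose orthonormal vectors $v_1,\dots,v_k,e_0,\dots,e_m$, and let $\mathcal E$ be the orthogonal complement of their span. Define $A\in\mathcal A_\delta$ by $Av_i=v_i$, $Ae_j=\zeta_je_j$ and $A\mathcal E=0$. The vectors
$$w_+=\sqrt{1-\rho^2}\sum_{j\text{ even}}\sqrt{\ell_j}\,e_j,\qquad w_-=\frac{\sqrt{1-\rho^2}}{\rho}\sum_{j\text{ odd}}\sqrt{|\ell_j|}\,e_j$$
are orthonormal, and (12) becomes
$$w_+^Tg(A)w_+=(1-\rho^2)g(1)+\rho^2\,w_-^Tg(A)w_-.$$

For a unit vector $x=x_0v_k+x_+w_++x_-w_-$, put $E(x)=\rho^2x_+^2+x_-^2$. The three components of $x$ lie in mutually orthogonal invariant subspaces, so
$$x^Tg(A)x=(1-E(x))\,g(1)+E(x)\,w_-^Tg(A)w_-.$$
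Let $\mathcal X(x)=\operatorname{span}(v_1,\dots,v_{k-1},x)$ and $G(x)=F(A,\mathcal X(x))$. The first $m$ moments of $\mathcal X(x)$ depend only on $E(x)$, and hence so does $G(x)$. Great circles in $x$ give geodesics, and $\operatorname{dist}(\mathcal X(x),\mathcal V_\alpha)=\arccos|x_0|$.

Set $x_\psi=\cos\psi\,v_k+\sin\psi\,w_-$ and $\gamma(\psi)=\mathcal X(x_\psi)$. Fix $\psi\in(\arcsin\rho,r)$. For small $\varepsilon>0$, the short arc between the two points $y_\pm=\cos\varepsilon\,x_\psi\pm\sin\varepsilon\,w_+$ gives a geodesic in $\mathcal B(r)$ with midpoint $\gamma(\psi)$. Since $\rho<\sin\psi$,
$$E(y_\pm)=\cos^2\varepsilon\,\sin^2\psi+\rho^2\sin^2\varepsilon=\sin^2\psi'=E(x_{\psi'})$$
for some $\psi'\in(0,\psi)$. Convexity along this arc, and then along $\gamma$, gives
$$G(x_\psi)\le\tfrac12\big(G(y_+)+G(y_-)\big)=G(x_{\psi'})\le\Big(1-\frac{\psi'}\psi\Big)G(v_k)+\frac{\psi'}\psi\,G(x_\psi).$$
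Thus $G(x_\psi)\le G(v_k)$. The function $a\mapsto G(x_a)$ is even and convex, so it is constant on $[-\psi,\psi]$. Let $\psi\uparrow r$. ∎

Together with Section 4, this gives the main result.

**Theorem 8 (Optimal radius).** *Let $n\ge k+m+1$, and let $\varphi_m\in(0,\pi/4)$ solve $\sin\varphi_m(\sin\varphi_m+\cos\varphi_m)=\rho_m$. Then*
$$\varphi_m\le r_\infty(m)\le r_2(m)\le\arcsin\rho_m.\tag{13}$$
*Moreover:*

*(a) If $k=1$, then $r_\infty(m)=r_2(m)=\arcsin\rho_m$.*

*(b) If $\rho_m\le1/4$, then $r_2(m)=\arcsin\rho_m$ for every $k$.*

*(c) If $m=1$ and $k\ge2$, then $r_\infty(1)=\varphi_1$.*

*Proof.* The first inequality in (13) is Proposition 5 with $\rho=\rho_m$. The last follows from Theorem 7, because a convex formulation has a unique minimizer. Propositions 4 and 6 give (a) and (b). The upper bound in (c) is Proposition 12 in Appendix B. ∎

**Remark.** The sines of the two ends of (13) always differ by a factor less than $\sqrt2$. Both ends are asymptotic to $m\sqrt\delta$ as $m\sqrt\delta\to0$. Filtering the block Rayleigh quotient itself does not achieve this. For $2\le k\le n-2$, Appendix A shows that objectives $-\operatorname{Tr}(X^Tg(A)X)$ with $\deg g\le m$ can be convex formulations on $\mathcal N(r)$ only for $r=O(\sqrt{m\delta})$.

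### 5.2 The number of matrix–vector products

Call an objective *invariant* if $F(QAQ^T,Q\mathcal X)=F(A,\mathcal X)$ for all orthogonal $Q$. Say that $F$ is *computable with $q$ products* if a deterministic algorithm returns $F(A,\mathcal X)$ exactly for every $A\in\mathcal A_\delta$ and every orthonormal basis $X$, while accessing $A$ only through $q$ products with adaptively chosen $n\times k$ blocks. All other computation is free.

**Theorem 9 (Cost of convexity).** *Let $q\ge1$ and $n\ge(q+1)(k+2)$. If an invariant convex formulation on $\mathcal B(r)$ is computable with $q$ products, then*
$$q\ge\frac{\operatorname{artanh}(\sin r)}{2\operatorname{artanh}\sqrt\delta}.\tag{14}$$
*Conversely, if (14) holds and either $k=1$ or $\sin r\le1/4$, then such a formulation exists.*

*Proof.* Condition (14) says that $\sin r\le\rho_{2q}$. For the converse, the blocks $AX,\dots,A^qX$ determine all moments up to degree $2q$. So Proposition 4 or 6, with $m=2q$ and $\rho=\sin r$, provides the formulation.

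For the lower bound, take $A$ and $\mathcal E$ from the proof of Theorem 7 with $m=2q$. Then $\dim\mathcal E\ge qk$. That proof uses the degree assumption only for subspaces of $\mathcal E^\perp$. It therefore suffices to show that $F(A,\mathcal X)=F(A,\mathcal Y)$ whenever $X$ and $Y$ have columns in $\mathcal E^\perp$ and satisfy (4).

Let $\mathcal K_j=\operatorname{span}(X,AX,\dots,A^jX)\subseteq\mathcal E^\perp$. We claim that for each $j\le q$ there are an orthogonal $Q$ with $QX=X$ and a subspace $\mathcal E_j\subseteq\mathcal E$ of dimension at most $jk$ with this property: on input $(Q^TAQ,X)$, every column $z$ of the first $j$ queries satisfies $Qz\in\mathcal K_{j-1}+\mathcal E_j$.

For $j=0$, take $Q=I$. Suppose the claim holds for some $j<q$, and put $\mathcal L=\mathcal K_j+\mathcal E_j$. For the columns $z$ of the next query, the components of $Qz$ orthogonal to $\mathcal L$ span a space of dimension at most $k$. Since $\dim(\mathcal E\cap\mathcal L^\perp)\ge k$, some orthogonal $U$ fixes $\mathcal L$ pointwise and maps this space into $\mathcal E\cap\mathcal L^\perp$. For every earlier query column, both $Qz$ and $AQz$ lie in $\mathcal L$. Replacing $Q$ by $UQ$ therefore preserves the earlier answers, and hence the next query. This proves the claim for $j+1$.

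Now take $Q$ for $j=q$. By (4), the matrices $[X,\dots,A^qX]$ and $[Y,\dots,A^qY]$ have the same Gram matrix. So there is an orthogonal $U$ that fixes $\mathcal E$ pointwise and satisfies $UA^jX=A^jY$ for $0\le j\le q$. Then $U^TAU$ agrees with $A$ on $\mathcal K_{q-1}+\mathcal E$. The algorithm consequently has the same run on $Q^TAQ$ and on $Q^TU^TAUQ$. By invariance,
$$F(A,\mathcal X)=F(Q^TAQ,\mathcal X)=F(Q^TU^TAUQ,\mathcal X)=F(A,\mathcal Y).\qquad∎$$

## 6 Numerical example

The table evaluates the bounds, in radians, for $\delta=10^{-4}$, $k\ge2$ and $n\ge k+m+1$. The first two columns of radii refer to $\mathcal N(r)$. The last is the exact value of $r_2(m)$.

| $m$ | Filtered trace, at most (Corollary 11) | Log-determinant, at least ($\varphi_m$) | Any objective, at most ($\arcsin\rho_m$) |
|---|---|---|---|
| 1 | 0.0071 | 0.0099 | 0.0100 |
| 4 | 0.0141 | 0.0385 | 0.0400 |
| 20 | 0.0316 | 0.1716 | 0.1987 |

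For this gap and $n\ge14(k+2)$, Theorem 9 shows that an invariant convex formulation of radius $\arcsin(1/4)$ requires exactly 13 products per value.

## 7 Conclusion and future work

In the standard metric, the $\sqrt\delta$ scale found in [3] is a property of the eigenvalue problem and not only of the Rayleigh quotient. A better objective removes the dependence on $\lambda_1$, and $m$ moments enlarge a small radius by a factor of about $m$. No objective of that degree does better.

Two cases are not determined exactly here: $r_2(m)$ for $k\ge2$ and $\rho_m>1/4$, and $r_\infty(m)$ for $k,m\ge2$. In both, (13) fixes the sine of the radius within a factor $\sqrt2$. It would also be interesting to extend Theorem 9 to randomized evaluation and to metrics that depend on $A$.

## Appendix A: Trace objectives

We first replace the sufficient condition (1) by the exact radius.

**Proposition 10.** *Let $2\le k\le n-2$, and let $A$ be any symmetric matrix with $\lambda_k>\lambda_{k+1}$. Then $f$ is convex on $\mathcal N(r)$ if and only if*
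$$\tan^2r\le\frac{\lambda_k-\lambda_{k+1}}{\lambda_1-\lambda_n}.$$

*Proof.* By [3, Appendix A], the smallest eigenvalue of $\operatorname{Hess}f$ is $2\big(\lambda_{\min}(X^TAX)-\lambda_{\max}(X_\perp^TAX_\perp)\big)$. With $c=\cos\theta_k$ and $s=\sin\theta_k$, unit vectors $x\in\mathcal X$ and $y\in\mathcal X^\perp$ satisfy
$$x^TAx\ge c^2\lambda_k+s^2\lambda_n,\qquad y^TAy\le c^2\lambda_{k+1}+s^2\lambda_1.$$
Both bounds are attained by $x=cv_k+sv_n$ and $y=cv_{k+1}+sv_1$, with $\mathcal X=\operatorname{span}(cv_1-sv_{k+1},v_2,\dots,v_{k-1},x)$. So the least Hessian eigenvalue among subspaces with largest angle $\theta_k$ is $2c^2(\lambda_k-\lambda_{k+1})-2s^2(\lambda_1-\lambda_n)$. ∎

**Corollary 11.** *Let $2\le k\le n-2$, and let $g$ be a fixed polynomial of degree at most $m$. If $-\operatorname{Tr}(X^Tg(A)X)$ is a convex formulation on $\mathcal N(r)$, then*
$$\sin^2r\le\frac{m\delta}{2\sqrt{1-\delta^2}}.$$

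*Proof.* Rotating $v_k$ towards $v_{k+1}$ must increase the objective for every $A\in\mathcal A_\delta$. Hence every value of $g$ on $[1,2]$ exceeds every value on $[0,1-\delta]$. Put
$$\Omega=\max_{[1,2]}g-\min_{[0,1-\delta]}g,\qquad D=\max_{[1-\delta,1]}|g'|.$$
Choose $A\in\mathcal A_\delta$ whose eigenvalues include $1$, $1-\delta$, and points attaining the two extrema in $\Omega$. Proposition 10 applied to $g(A)$ gives $\tan^2r\le\delta D/\Omega$, that is, $\sin^2r\le\delta D/(\Omega+\delta D)$.

The oscillation of $g$ on $[0,2]$ is at most $\Omega+\delta D$. Bernstein's inequality [12] states that $|u'(x)|\le m\max_{[-1,1]}|u|/\sqrt{1-x^2}$ for $|x|<1$ and $\deg u\le m$. Apply it to $u(x)=g(1+x)$ minus the midpoint of its range. This gives $D\le m(\Omega+\delta D)/(2\sqrt{1-\delta^2})$, and the claim follows. ∎

## Appendix B: Optimality of the largest-angle bound in degree one

**Proposition 12.** *Let $2\le k\le n-2$ and $r>\varphi_1$. Then no convex formulation of degree one exists on $\mathcal N(r)$.*

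*Proof.* Suppose $F$ is one. Put $\mu=1-\delta$, and let $A$ have eigenvalues $\lambda_1=\Lambda$, $\lambda_2=\dots=\lambda_k=1$, $\lambda_{k+1}=\mu$, and all others zero. The large number $\Lambda$ is chosen below. All subspaces in this proof contain $v_2,\dots,v_{k-1}$, and we omit these vectors.

Let $\mathcal X(a_1,a_2)$ be spanned by $\cos a_1\,v_1+\sin a_1\,v_{k+1}$ and $\cos a_2\,v_k+\sin a_2\,v_n$. The function $G(a_1,a_2)=F(A,\mathcal X(a_1,a_2))$ is convex on $(-r,r)^2$, even in each variable, and minimized only at the origin. Fix $\theta$ with $\varphi_1<\theta<\min(r,\pi/4)$. For $0\le a_1,a_2<\theta$ and $a=\max(a_1,a_2)$, these properties give
$$G(a_1,a_2)\le G(a,a)<G(\theta,\theta).\tag{15}$$

Write $c,s,t$ for the cosine, sine and tangent of $\theta$. For a parameter $\nu$, consider the geodesic $\mathcal Y(\varepsilon)$ through $\mathcal X(\theta,\theta)$ spanned by
$$
\begin{aligned}
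&\cos(\nu\varepsilon)\,(cv_1+sv_{k+1})+\sin(\nu\varepsilon)\,(cv_n-sv_k),\\
&\cos\varepsilon\,(cv_k+sv_n)+\sin\varepsilon\,(cv_{k+1}-sv_1).
\end{aligned}
$$
Let $h_1=\Lambda c^2+\mu s^2$ and $h_2=c^2$. In this basis, the compression of $A$ is
$$\begin{pmatrix}h_1+(s^2-h_1)\nu^2\varepsilon^2&-cs(\Lambda-\mu+\nu)\varepsilon\\ -cs(\Lambda-\mu+\nu)\varepsilon&h_2+(\Lambda s^2+\mu c^2-h_2)\varepsilon^2\end{pmatrix}+O(\varepsilon^3).$$
Its diagonal is even in $\varepsilon$ and its off-diagonal is odd. Its eigenvalues are therefore even in $\varepsilon$. They equal $h_i+\beta_i\varepsilon^2+O(\varepsilon^4)$, where
$$\beta_1=(s^2-h_1)\nu^2+D,\qquad\beta_2=\Lambda s^2+\mu c^2-c^2-D,\qquad D=\frac{s^2(\Lambda-\mu+\nu)^2}{\Lambda+\mu t^2-1}.$$
As $\Lambda\to\infty$, we have $D=s^2(\Lambda+2\nu-2\mu-\mu t^2+1)+o(1)$. Hence
$$\beta_1/\Lambda\to s^2-c^2\nu^2,\qquad\beta_2\to\mu/c^2-1-2\nu s^2.$$
At $\nu=-t$, the second limit equals $\big(s^2(s+c)^2-\delta\big)/c^2$. This is positive because $\theta>\varphi_1$ and $\rho_1^2=\delta$. For $\nu$ slightly larger than $-t$, both limits are positive. Fix such a $\nu$, and then fix $\Lambda$ so that $\beta_1,\beta_2>0$.

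For small $\varepsilon>0$, both Ritz values of $\mathcal Y(\pm\varepsilon)$ slightly exceed the corresponding Ritz values of $\mathcal X(\theta,\theta)$. They are therefore the Ritz values of some $\mathcal X(a_1,a_2)$ with $0<a_1,a_2<\theta$. Since $F$ has degree one and is convex along $\mathcal Y$,
$$G(\theta,\theta)\le\tfrac12\big(F(A,\mathcal Y(\varepsilon))+F(A,\mathcal Y(-\varepsilon))\big)=G(a_1,a_2).$$
This contradicts (15). ∎
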